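# Detection times precision: a sharp ceiling for single source localization in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munier, Soubies and Weiss bounded the probability that the maximum likelihood estimator (MLE) locates a point source within a distance $r$ in white Gaussian noise. We determine how far this probability can be raised by changing the kernel and the estimator, given bounds on the Lipschitz constants and the diameter of the noiseless measurement map. For a uniformly distributed source, we prove a non-asymptotic ceiling which is the product of a detection factor and a precision factor. It has no unspecified constant and holds in every dimension. It remains valid when the kernel is adapted between frames, with a fixed total exposure. In fixed dimension, as the ratio of the field of view to $r$ grows, the MLE attains the ceiling with one frame and a rescaled bandlimited kernel sampled on a lattice, uniformly in all other parameters. The proof combines Gaussian comparison with polynomial interpolation.

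## 1. Introduction

A point source at $\bar x\in\mathbb R^D$, seen through a kernel $h$ and sampled on a set $Z$, produces the data

$$y=h(Z-\bar x)+\varepsilon,\qquad h(Z-x)\stackrel{\rm def}{=}(h(z-x))_{z\in Z}, \tag{1}$$

where the entries of $\varepsilon$ are independent with law $\mathcal N(0,\sigma^2)$. On a compact field of view $\Omega$, the MLE is

$$\hat x_{\rm ML}\in\operatorname*{argmax}_{x\in\Omega}\ \langle h(Z-x),y\rangle-\tfrac12\|h(Z-x)\|^2 . \tag{2}$$

Munier, Soubies and Weiss [14] studied its *phase diagram*, that is, the probability of $\|\hat x_{\rm ML}-\bar x\|\le r$ as a function of $r$ and $\sigma$. We ask how good this diagram can be when the kernel, the sampling set and the estimator may all be changed.

**Applications** In localization microscopy, the point spread function (PSF) can be engineered. The authors of [14] propose their bounds as design criteria and suggest trying spatially spread kernels. One could also modify the PSF during acquisition. A ceiling valid for all designs tells how much these options can gain.

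**The known conditions and their limits** Let $L$ be the Lipschitz constant of $x\mapsto h(Z-x)$ on a ball of radius $R$, and let $\Lambda$ be the diameter of its image. For small $r$, the necessary condition for success is summarized in [14, (23)] as

$$\sigma\lesssim\frac1{\sqrt D}\min\Big(\kappa^2Lr,\ \frac{\theta\Lambda}{\sqrt{\ln(R/R_\mu)}}\Big). \tag{3}$$

Here $\kappa,\theta\ge1$ are condition numbers of the noiseless cost and $R_\mu$ is its radius of quadratic growth. The condition concerns only the MLE, and $\kappa,\theta$ can be arbitrarily large. It therefore leaves room for an irregular kernel or another estimator to do much better.

**Contributions and outline** We take $\bar x$ uniform on $\Omega$. An upper bound on the success probability then also holds at some deterministic position. Section 2 reviews earlier bounds and Section 3 describes two obstacles. Section 4 gives the following results, which are proved in the appendices.

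(i) For given $L$ and $\Lambda$, every kernel and estimator obeys an explicit non-asymptotic product bound (Theorem 4.1). Anisotropic kernels and adaptive acquisitions with a fixed total exposure are included.

(ii) For fixed $D$ and $R/r\to\infty$, the best success probability on a ball of radius $R$ is

$$\Phi\Big(\frac{\Lambda}{\sqrt2\,\sigma}-\sqrt{2D\ln\frac Rr}\Big)\cdot\mathbb P\Big(\|\xi\|\le\frac{Lr}{\sigma}\Big)+o(1),\qquad \xi\sim\mathcal N(0,\mathrm{Id}_D),$$

uniformly in $\sigma,r,L,\Lambda$ (Theorem 4.2).

(iii) The MLE reaches this value with one frame and a rescaled standard PSF, well sampled on a lattice. At equal $L$ and $\Lambda$, other kernels, other estimators and feedback together gain only $o(1)$.

**Notation** The set $Z$ is finite or countable, and $F(x)=h(Z-x)$ belongs to $\ell^2(Z)$. Norms are Euclidean, $\mathcal B_r$ is the closed ball of radius $r$ centered at $0$, and $|\cdot|$ denotes volume or cardinality. We assume $|\Omega|>0$. The variables $\xi_1,\xi_2,\dots$ are independent standard Gaussians with distribution function $\Phi$. We write $\mathbb P_x$ for the law given $\bar x=x$, and $o_P(1)$ for a term that tends to $0$ in probability.

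## 2. A short tour of related bounds

**Fisher information** The van Trees inequality [7, 17] and its refinements [18] bound average losses of biased estimators. Hájek's theorem [8] gives the exact Gaussian bound for the probability of a ball, but only asymptotically and for locally asymptotically normal models. Section 3.2 shows that Fisher information alone cannot give that bound at a fixed noise level.

**Hypothesis testing** The Ziv–Zakai bound [5] controls the tail of a scalar error. Its vector forms [3, 9] treat one linear projection at a time, and the variables $W_d$ below have the tails that this method gives. Their joint law is out of its reach. Other bounds on success probabilities use Hölder's inequality [15] or information measures [6]. They have to be evaluated for the model at hand.

**Threshold approximations** The method of interval errors [2, 17] approximates the MLE by a choice among orthogonal signals, followed by a local Gaussian error. Merhav [12] studies the resulting threshold as a phase transition. The product form of our result comes from this classical picture. The new statement is that the product is a ceiling for all kernels and estimators.

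**Comparison under contractions** The closest earlier result is due to Mourtada [13, Theorem 4.1]: the integral of $\sup_{a\in A}e^{-\|y-a\|^2/2}$, suitably normalized, cannot increase when $A$ is contracted. This controls exact recovery among finitely many signals and, by restriction to a lattice, localization within a box. Aishwarya and Li [1] prove a comparison for Rényi entropies. Boxes do not suffice for the Euclidean error. As $D\to\infty$, the Gaussian measure of $\mathcal B_{\sqrt D}$ tends to $1/2$, while that of its circumscribed cube tends to $1$.

Our Lemma A.1 extends Mourtada's inequality to submodular functions, using the interpolation of Slepian and Kahane [10, 16]. We also use Lovász's extension of a rank function [11] and Newton interpolation on lower sets [19]. To our knowledge, their combination and the resulting bound are new.

## 3. Preliminary facts

### 3.1. Kernels have no special structure

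**Proposition 3.1.** *Every $C^2$ map $F:\mathbb R^D\to\mathbb R^M$ coincides on $\Omega$ with $h(Z-\cdot)$ for some $h\in C^2(\mathbb R^D)$ and some set $Z$ of $M$ points.*

*Proof.* Take a smooth compactly supported $\chi$ equal to $1$ on $\Omega$. Choose $z_1,\dots,z_M$ far apart and set $h(z)=\sum_m(\chi F_m)(z_m-z)$. □

A bound in terms of $L$ and $\Lambda$ must thus cover maps that bend at scales smaller than the noise. Such maps cannot be linearized, even as $\sigma\to0$.

### 3.2. Fisher information is not enough

When $\Omega=[-R,R]^D$ and $F$ is $L$-Lipschitz, our main theorem implies

$$\mathbb P(\|\hat x-\bar x\|\le r)\le\mathbb P(\|\xi\|\le Lr/\sigma)+Dr/R \tag{4}$$

for every estimator. Unlike the van Trees inequality, this is not a consequence of a bound on the mean Fisher information.

**Proposition 3.2.**

*(a) Inequality (4) can fail for non-Gaussian noise with Fisher information $\sigma^{-2}\mathrm{Id}$. Its left side can equal $1$ while its right side tends to $1/2$ as $D\to\infty$.*

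*(b) For Gaussian noise and $D\ge3$, it can fail if one only assumes that the mean of $\|F'\|_{\rm Frob}^2$ over $\Omega$ is at most $L^2$.*

*Proof.* (a) Take $F(x)=x$ and $\hat x=y$. Let the noise have density $\psi^2$, where $\psi$ is the normalized first Dirichlet eigenfunction of $\mathcal B_r$. Success is then certain. The Fisher information is $4j^2/(Dr^2)\,\mathrm{Id}$, where $j=D/2+O(D^{1/3})$ is the first positive zero of the Bessel function $J_{D/2-1}$. It equals $\sigma^{-2}\mathrm{Id}$ when $r/\sigma=2j/\sqrt D=\sqrt D+o(1)$. Take $R=D^2r$ and apply the central limit theorem.

(b) Take $R=L=1$. Fix a smooth map $f$ supported in $\mathcal B_1$, with $f(x)=x$ on $\mathcal B_{1/2}$. Set $F(x)=c\,\delta^{1-D/2}f(x/\delta)$. The assumption holds for a constant $c>0$ independent of $\delta\in(0,1)$. With $\sigma=\delta^D$ and $r=\sigma\delta^{D/2}$, the estimator $\delta^{D/2}y/c$ succeeds with probability at least $2^{-D}|\mathcal B_{\delta/2}|\,\mathbb P(\|\xi\|\le c)$, which has order $\delta^D$. The right side of (4) is $O(\delta^{D^2/2}+\delta^{3D/2})=o(\delta^D)$. □

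## 4. Main results

### 4.1. Assumption and geometrical quantities

Fix positive numbers $L_1,\dots,L_D,\Lambda$.

**Assumption 4.1.** *The map $F=h(Z-\cdot)$ satisfies, for all $x,x'\in\Omega$,*

$$\|F(x)-F(x')\|^2\le\min\Big(\sum_{d=1}^DL_d^2(x_d-x_d')^2,\ \Lambda^2\Big).$$

The constants of [14] correspond to $L_d=L$. Any positive definite quadratic form takes this shape after a rotation. We assume neither identifiability nor smoothness.

**Definition 4.1 (Admissible scheme).** *A scheme records frames $y_t=h_t(Z_t-\bar x)+\sigma_t\xi^{(t)}$ for $1\le t\le T$, where the $\xi^{(t)}$ are independent standard white noises. The triple $(h_t,Z_t,\sigma_t)$ depends measurably on the earlier frames and on an independent random seed. The estimate $\hat x$ is a measurable function of the frames and the seed. The scheme is admissible if, for every history, each $(h_t,Z_t)$ satisfies Assumption 4.1 and $\sum_t\sigma_t^{-2}\le\sigma^{-2}$.*

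Model (1) with an arbitrary estimator is the case $T=1$. We set

$$\lambda=\frac{\Lambda}{\sqrt2\,\sigma},\qquad s_d=\frac{\sigma}{L_d},\qquad p_N(\lambda)=\mathbb E\big[\Phi(\lambda+\xi_1)^{N-1}\big].$$

Thus $p_N(\lambda)$ is the best probability of identifying one of $N$ equally likely orthogonal signals of norm $\lambda$ in unit noise.

A set $K\subset\mathbb R^D$ is *solid* if $u\in K$ and $|v_d|\le|u_d|$ for all $d$ imply $v\in K$. Centered balls and centered axis-parallel boxes are solid.

**Example 4.1 (Reference kernels).** Let $f\ge0$ be a nonzero function in $L^2(\mathbb R^D)$ with spectrum in $[-\pi,\pi]^D$, sampled on $\mathbb Z^D$. Assume that its autocorrelation is $O(1/\ln\|u\|)$ at infinity. Well sampled Airy and Fejér kernels qualify.

By Parseval's identity, the sampled and continuous autocorrelations agree. Normalize the amplitude and apply a linear change of variables to both $f$ and the lattice. This gives a *reference pair* $(h_0,Z_0)$ such that

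$$\langle h_0(Z_0-x),h_0(Z_0-x')\rangle=C(x-x'),\qquad C(u)=\int\cos\langle\omega,u\rangle\,d\nu(\omega),$$

where $\nu$ is a compactly supported probability measure with $\int\omega\omega^Td\nu=\mathrm{Id}$. Since $C\ge0$,

$$\|h_0(Z_0-x)-h_0(Z_0-x')\|^2=2-2C(x-x')\le\min(\|x-x'\|^2,2). \tag{5}$$

### 4.2. The main results

**Theorem 4.1 (The ceiling).** *Let $\bar x$ be uniform on $\Omega$. Suppose that $\Omega$ is covered, up to a null set, by $N$ cells of an axis-parallel cubic grid of side $a$. Let $K$ be closed and solid. If $N>1$, assume also that $K\subset(-a/2,a/2)^D$. Then every admissible scheme satisfies*

$$\mathbb P(\hat x-\bar x\in K)\le\frac{Na^D}{|\Omega|}\cdot p_N(\lambda)\cdot\mathbb P(W\in K), \tag{6}$$

*where $W_d=\min(s_d|\xi_d|,U_d)$, the $U_d$ are uniform on $[0,a/2]$, and all the $\xi_d,U_d$ are independent.*

The proof occupies Appendices A and B. The first factor equals $1$ when the cells tile $\Omega$. The variables $U_d$ account for edge effects. If $\|W\|\le r$ and every $U_d$ exceeds $r$, then $W_d=s_d|\xi_d|$ for all $d$. Hence

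$$\mathbb P(\|W\|\le r)\le\mathbb P\Big(\sum_ds_d^2\xi_d^2\le r^2\Big)+\frac{2Dr}a . \tag{7}$$

Taking $N=1$ and $a=2R$ gives (4).

**Theorem 4.2 (The optimal phase diagram).** *Fix $D$ and a reference pair $(h_0,Z_0)$. There is a function $\epsilon$, depending only on them and with $\epsilon(n)\to0$ as $n\to\infty$, such that the following holds for all positive $\sigma,r,R,L_1,\dots,L_D,\Lambda$ with $n=R/r\ge8$.*

*Let $\bar x$ be uniform on $\Omega=\mathcal B_R$. Let $P^\star$ be the supremum of $\mathbb P(\|\hat x-\bar x\|\le r)$ over admissible schemes. Let $P^{\rm ML}$ be the success probability of the MLE in model (1) with*

$$h(z)=\frac\Lambda{\sqrt2}\,h_0(B^{-1}z),\qquad Z=BZ_0,\qquad B=\frac{\Lambda}{\sqrt2}\operatorname{diag}\Big(\max\Big(\frac1{L_d},\frac r{\sigma\ln n}\Big)\Big). \tag{8}$$

*Then*

$$\Pi-\epsilon(n)\le P^{\rm ML}\le P^\star\le\Pi+\epsilon(n),$$

*where*

$$\Pi=\Phi\big(\lambda-\sqrt{2D\ln n}\big)\cdot\mathbb P\Big(\sum_ds_d^2\xi_d^2\le r^2\Big).$$

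The proof is in Appendix C. When $r\le\min_ds_d\ln n$, the kernel (8) depends on neither $r$ nor $\sigma$.

### 4.3. An informal proof

Restrict the source to a fine grid, and let $w_x$ be the likelihood of position $x$. The best estimator collects the mass $\max_c\sum_{x\in c+K}w_x$. We would like to show that its expectation increases when the signals $F(x)$ move apart. Gaussian interpolation proves such a statement for homogeneous *submodular* functions of $w$, but this maximum is not submodular.

We therefore give the estimator more freedom. We attach a vector $v_x$ to each position and allow any list of positions whose vectors are linearly independent. The best mass of a list is submodular. The vectors must meet two requirements:

- Every translate of $K$ is an allowed list.
- In the comparison model, the additional lists give essentially no gain.

Both hold if $v_x$ lists the monomials whose exponents lie in a dilate of $K$, evaluated at $x$ modulo $a\mathbb Z^D$.

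The comparison model sends the cell index by orthogonal signals and the offset within the cell by a linear map. Its distances dominate those of every admissible kernel, and its best list is explicit. The two parts of the signal give the two factors in (6). Finally, averaging over a future frame preserves submodularity, so the comparison can be repeated frame by frame.

### 4.4. Interpretations

**Tightness** Equality can hold in (6) at every noise level. Take $\Omega=[-R,R]^D$, $N=1$, $K=[-r,r]^D$ with $r\le R$, and $\Lambda$ large. Let $F(x)=(L_dx_d)_d$, which is allowed by Proposition 3.1, and clip $y_d/L_d$ to $[-R+r,R-r]$. The coordinates fail independently, with probabilities

$$(1-r/R)\,\mathbb P(s_d|\xi_d|>r)=\mathbb P(W_d>r).$$

For balls, Theorem 4.2 shows that both factors are asymptotically attained at once.

**Other losses** Let $\Omega=[-R,R]^D$ and $a=2R$. If $\ell\ge0$ is lower semicontinuous and nondecreasing in each coordinate, then applying (6) to its sublevel sets gives

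$$\mathbb E\,\ell(|\hat x_1-\bar x_1|,\dots,|\hat x_D-\bar x_D|)\ge\mathbb E\,\ell(W).$$

The absolute errors thus jointly dominate *independent* variables, however the kernel couples the coordinates.

**Scope** The results concern Gaussian noise and a source of known amplitude. No rate is claimed for $\epsilon(n)$, so (6) is the bound to use numerically. We do not know whether the Gaussian factor extends to symmetric convex sets that are not solid.

### 4.5. Notable consequences

**The critical noise level** Take $L_d=L$ and $p\in(0,1)$. Let $\chi_{D,p}$ be the $p$-quantile of $\|\xi\|$, and let $\sigma^\star=\sup\{\sigma:P^\star\ge p\}$. For fixed $D$ and $p$, as $R/r\to\infty$,

$$\sigma^\star=(1+o(1))\min\Big(\frac{Lr}{\chi_{D,p}},\ \frac{\Lambda}{2\sqrt{D\ln(R/r)}}\Big).$$

Indeed, fix $\delta\in(0,1)$. Above $1+\delta$ times this minimum, one factor of $\Pi$ eventually stays below $p$ by a fixed amount. At $1-\delta$ times the minimum, the first factor tends to $1$ and the second exceeds $p$ by a fixed amount. So, on average over the position, the factors $\kappa^2$ and $\theta$ can be removed from (3), for all estimators.

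**Relationship to Cramér–Rao** Consider a nonzero bandlimited kernel, well sampled on a lattice. Its Fisher information $J/\sigma^2$ does not depend on $x$. As in (5), the Lipschitz part of Assumption 4.1 holds in an eigenbasis of $J$, with $L_d^2$ the eigenvalues. The bound of [14, Theorem 2.1] is $\mathrm{CR}_\sigma=\sigma^2D^2/\operatorname{Tr}J$.

Among sets of given volume, the centered ball has the largest Gaussian measure. Combining this with the arithmetic–geometric mean inequality, (6) and (7) give, on the cube $[-R,R]^D$ in that basis,

$$\mathbb P(\|\hat x-\bar x\|\le r)\le\mathbb P\big(\|\xi\|^2\le Dr^2/\mathrm{CR}_\sigma\big)+Dr/R .$$

For $D=2$ the right side is $1-e^{-r^2/\mathrm{CR}_\sigma}+2r/R$. The Cramér–Rao value therefore limits every level line of the phase diagram, at every noise level, for biased estimators too.

**PSF engineering** If $h\ge0$ and $\|h(Z-x)\|^2\le E$ on $\Omega$, one may take $\Lambda^2=2E$. The kernel (8) is then nonnegative with energy $E$. At fixed energy and Lipschitz constants, no spread or adaptive nonnegative PSF improves on it by more than $2\epsilon(R/r)$. In this limit, a design can gain only by increasing those quantities. Which values a given optical system can reach is a separate question.

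## Appendices

## A. A comparison principle

Let $I$ be a finite set. Denote by $\mathcal S$ the class of continuous functions $\Psi:(0,\infty)^I\to\mathbb R$ such that, for all $w,w'$ and $c>0$,

$$0\le\Psi(w)\le\sum_iw_i,\qquad\Psi(cw)=c\Psi(w),\qquad\Psi(w\vee w')+\Psi(w\wedge w')\le\Psi(w)+\Psi(w').$$

Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The last property is submodularity.

For a family $A=(A_i)_{i\in I}$ in $\ell^2$ and a standard white noise $\xi$, define

$$(H_A\Psi)(w)=\mathbb E\,\Psi\Big(\big(w_i\,e^{\langle A_i,\xi\rangle-\|A_i\|^2/2}\big)_{i\in I}\Big).$$

The random multipliers are positive with mean $1$, and multiplication by them commutes with $\vee$ and $\wedge$. Hence $H_A$ maps $\mathcal S$ into itself. Adding independent Gaussians gives

$$H_{\sqrt\gamma A}\,H_{\sqrt{\gamma'}A}=H_{\sqrt{\gamma+\gamma'}A}\qquad(\gamma,\gamma'\ge0). \tag{A.1}$$

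**Lemma A.1.** *If $\|A_i-A_j\|\le\|G_i-G_j\|$ for all $i,j$, then $H_A\Psi\le H_G\Psi$ for every $\Psi\in\mathcal S$.*

*Proof.* Fix $w$ and set $\psi(u)=\Psi((w_ie^{u_i})_i)$. This function is submodular on $\mathbb R^I$, and $\psi(u+c\mathbf 1)=e^c\psi(u)$. Convolution with a smooth compactly supported probability density preserves both properties. By dominated convergence, we may thus assume that $\psi$ is smooth, with derivatives of at most exponential growth. Then

$$\partial_{ij}\psi\le0\quad(i\ne j),\qquad\sum_j\partial_{ij}\psi=\partial_i\psi. \tag{A.2}$$

With $\xi'$ an independent copy of $\xi$, put

$$X_i(t)=\sqrt{1-t}\,\langle A_i,\xi\rangle+\sqrt t\,\langle G_i,\xi'\rangle-\tfrac{1-t}2\|A_i\|^2-\tfrac t2\|G_i\|^2,$$

and let $\Gamma_{ij}=\langle G_i,G_j\rangle-\langle A_i,A_j\rangle$. For $0<t<1$, Gaussian integration by parts and (A.2) give

$$\begin{aligned}
\frac d{dt}\mathbb E\psi(X(t))&=\frac12\sum_{i,j}\Gamma_{ij}\,\mathbb E\,\partial_{ij}\psi(X(t))-\frac12\sum_i\Gamma_{ii}\,\mathbb E\,\partial_i\psi(X(t))\\
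&=-\frac14\sum_{i\ne j}(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})\,\mathbb E\,\partial_{ij}\psi(X(t)).
\end{aligned}$$

The bracket equals $\|G_i-G_j\|^2-\|A_i-A_j\|^2\ge0$, so the derivative is nonnegative. □

Now let $(v_i)_{i\in I}$ be vectors in a real vector space, and set

$$\Psi_v(w)=\int_0^\infty\operatorname{rank}\{v_i:w_i>s\}\,ds .$$

**Lemma A.2.** *We have $\Psi_v\in\mathcal S$. If the family $(v_i)_{i\in E}$ is linearly independent, then $\sum_{i\in E}w_i\le\Psi_v(w)$.*

*Proof.* Adding one vector changes the rank by at most $1$, which gives continuity and the upper bound. Homogeneity follows by rescaling $s$. The superlevel sets of $w\vee w'$ and $w\wedge w'$ are the union and the intersection of those of $w$ and $w'$. Submodularity therefore follows from that of the rank. For the last claim, integrate the inequality $|\{i\in E:w_i>s\}|\le\operatorname{rank}\{v_i:w_i>s\}$. □

**Lemma A.3.** *Let $I\subset\Omega$ be finite and let $K=-K$. Assume that:*

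*(a) the family $(v_x)_{x\in I\cap(c+K)}$ is linearly independent for every $c\in\mathbb R^D$;*

*(b) $\|F(x)-F(x')\|\le\|G_x-G_{x'}\|$ on $I$ for every $F$ satisfying Assumption 4.1.*

*Then every admissible scheme satisfies*

$$\sum_{x\in I}\mathbb P_x(\hat x-x\in K)\le(H_{G/\sigma}\Psi_v)(\mathbf 1).$$

*Proof.* Let $\mathbb Q$ be the law of the scheme run on pure noise, $y_t=\sigma_t\xi^{(t)}$. Write $F_t=h_t(Z_t-\cdot)$. After $t$ frames, the density of $\mathbb P_x$ with respect to $\mathbb Q$ is

$$w_t(x)=\prod_{k\le t}\exp\Big(\frac{\langle F_k(x),y_k\rangle}{\sigma_k^2}-\frac{\|F_k(x)\|^2}{2\sigma_k^2}\Big).$$

By (a) and Lemma A.2,

$$\sum_{x\in I}\mathbb P_x(\hat x-x\in K)=\mathbb E_{\mathbb Q}\sum_{x\in I\cap(\hat x+K)}w_T(x)\le\mathbb E_{\mathbb Q}\Psi_v(w_T).$$

Let $V_\gamma=H_{\sqrt\gamma G}\Psi_v\in\mathcal S$. Lemma A.1 with $A=0$ gives $\Psi_v\le V_\gamma$. The remaining exposure $\gamma_t=\sigma^{-2}-\sum_{k\le t}\sigma_k^{-2}$ is nonnegative and is known before frame $t$. Condition on the seed and the earlier frames. By (b), Lemma A.1 and (A.1),

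$$\mathbb E_{\mathbb Q}[V_{\gamma_t}(w_t)\mid\text{past}]=(H_{F_t/\sigma_t}V_{\gamma_t})(w_{t-1})\le(H_{G/\sigma_t}V_{\gamma_t})(w_{t-1})=V_{\gamma_{t-1}}(w_{t-1}).$$

Hence $\mathbb E_{\mathbb Q}\Psi_v(w_T)\le\mathbb E_{\mathbb Q}V_{\gamma_T}(w_T)\le V_{\gamma_0}(\mathbf 1)$, and $\gamma_0=\sigma^{-2}$. □

## B. Proof of Theorem 4.1

### B.1. An interpolation lemma

A set $\mathcal K\subset\{0,\dots,m-1\}^D$ is a *lower set* if $k\in\mathcal K$ and $0\le l\le k$ coordinatewise imply $l\in\mathcal K$.

Let $S=S_1\times\dots\times S_D$, where each $S_d\subset\mathbb R$ has $m$ points. Given enumerations $u_d(0),\dots,u_d(m-1)$ of the sets $S_d$, write $u(k)=(u_d(k_d))_d$. For a lower set $\mathcal K$, define

$$v(u)=\big(u_1^{k_1}\cdots u_D^{k_D}\big)_{k\in\mathcal K}.$$

This vector does not depend on the enumerations, so we may choose them afresh at each use.

**Lemma B.1.** *For all enumerations and every lower set $\mathcal A$,*

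$$\operatorname{rank}\{v(u(l)):l\in\mathcal A\}=|\mathcal A\cap\mathcal K|.$$

*Proof.* Since $\mathcal K$ is a lower set, the Newton polynomials

$$P_k(u)=\prod_d\prod_{i<k_d}(u_d-u_d(i)),\qquad k\in\mathcal K,$$

span the same space as the monomials defining $v$. The rank is therefore that of the matrix $(P_k(u(l)))_{k\in\mathcal K,\,l\in\mathcal A}$. An entry is nonzero exactly when $k\le l$. Thus the rows with $k\notin\mathcal A$ vanish. The square block indexed by $\mathcal A\cap\mathcal K$ is triangular in the lexicographic order, with a nonzero diagonal. □

### B.2. Discretization and choice of the vectors

We may assume $K\ne\emptyset$. After a translation and the removal of a null set, $\Omega$ lies in $N$ cells of the form $aj+[0,a)^D$ with $j\in\mathbb Z^D$. Write $x=aj(x)+\pi(x)$, where $\pi(x)\in[0,a)^D$.

Fix $m\ge1$, $\eta=a/m$ and $\vartheta\in[0,\eta)^D$. Let $\bar I$ be the set of points of $\vartheta+\eta\mathbb Z^D$ in the $N$ cells, and let $I=\bar I\cap\Omega$. Then $\pi(\bar I)=S$, with $S_d=\vartheta_d+\eta\{0,\dots,m-1\}$. Since $K$ is solid,

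$$\mathcal K=\{k\in\{0,\dots,m-1\}^D:\ \eta k/2\in K\}$$

is a lower set. For $x\in\bar I$, define

$$v_x=v(\pi(x)),\qquad G_x=\Big(\frac\Lambda{\sqrt2}\,e_{j(x)},\ (L_d\,\pi(x)_d)_{d}\Big)\in\mathbb R^N\times\mathbb R^D,$$

where $(e_j)$ is an orthonormal basis indexed by the cells. We check the two hypotheses of Lemma A.3.

*Hypothesis (a).* Fix $c$. Enumerate $S_d$ by increasing value of $\operatorname{dist}(c_d,u+a\mathbb Z)$, and let $\delta_d(i)$ be this distance for $u_d(i)$. The interval of radius $\delta_d(i)$ around $c_d$ contains at least $i+1$ points of $\vartheta_d+\eta\mathbb Z$. Hence $\delta_d(i)\ge i\eta/2$.

Suppose that $x\in I\cap(c+K)$ and $\pi(x)=u(k)$. Then $|x_d-c_d|\ge k_d\eta/2$ for every $d$, so $k\in\mathcal K$ by solidity. Moreover, $\pi$ is injective on $I\cap(c+K)$, because either $N=1$ or $K\subset(-a/2,a/2)^D$. Lemma B.1 with $\mathcal A=\mathcal K$ now gives linear independence.

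*Hypothesis (b).* Within a cell, $\|G_x-G_{x'}\|^2=\sum_dL_d^2(x_d-x'_d)^2$. For points in different cells, $\|G_x-G_{x'}\|\ge\Lambda$.

Lemma A.3 therefore applies. Enlarging the index set from $I$ to $\bar I$ can only increase $\Psi_v$. Let $\varphi$ denote the standard Gaussian density in any dimension. By homogeneity,

$$\sum_{x\in I}\mathbb P_x(\hat x-x\in K)\le\int_{\mathbb R^{N+D}}\Psi_v\big((\varphi(z-G_x/\sigma))_{x\in\bar I}\big)\,dz . \tag{B.1}$$

### B.3. Evaluating the comparison model

Write $z=(z',z_1,\dots,z_D)$ with $z'\in\mathbb R^N$. The weight of $x=aj+u$ in (B.1) is $\alpha_j\prod_d\beta_d(u_d)$, where

$$\alpha_j=\varphi(z'-\lambda e_j),\qquad\beta_d(u_d)=\varphi(z_d-u_d/s_d).$$

This time, enumerate $S_d$ by decreasing value of $\beta_d$. The image under $\pi$ of the set of points with weight larger than $s$ is $u(\mathcal A_s)$, where

$$\mathcal A_s=\Big\{k:\ \max_j\alpha_j\cdot\prod_d\beta_d(u_d(k_d))>s\Big\}.$$

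This is a lower set. Applying Lemma B.1 and integrating in $s$, we find that the integrand of (B.1) equals

$$\max_j\alpha_j\cdot\sum_{k\in\mathcal K}\prod_d\beta_d(u_d(k_d)). \tag{B.2}$$

Each factor in each term depends on only one of $z',z_1,\dots,z_D$. Splitting $\mathbb R^N$ according to the largest coordinate gives

$$\int\max_j\alpha_j\,dz'=N\,p_N(\lambda).$$

Next, set $q_d(i)=\frac1m\int\beta_d(u_d(i))\,dz_d$. For $1\le i\le m$, the sum $\sum_{l<i}q_d(l)$ is the probability that a uniform point $u\in S_d$ is among the $i$ points of $S_d$ nearest to $u+s_d\xi_d$. Apart from ties, which have probability zero, this fails in exactly two cases:

- $u+i\eta\in S_d$ and $s_d\xi_d>i\eta/2$;
- $u-i\eta\in S_d$ and $s_d\xi_d<-i\eta/2$.

Consequently,

$$1-\sum_{l<i}q_d(l)=\Big(1-\frac im\Big)\,\mathbb P\Big(s_d|\xi_d|>\frac{i\eta}2\Big)=\mathbb P\Big(W_d\ge\frac{i\eta}2\Big).$$

Thus $q_d$ is the law of $\lfloor2W_d/\eta\rfloor$. Put $W^\eta=\frac\eta2\lfloor2W/\eta\rfloor$, with the floor taken coordinatewise. Then (B.1) and (B.2) give

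$$\sum_{x\in\Omega\cap(\vartheta+\eta\mathbb Z^D)}\mathbb P_x(\hat x-x\in K)\le N\,p_N(\lambda)\,m^D\,\mathbb P(W^\eta\in K).$$

### B.4. Concluding the proof

Integrating over $\vartheta\in[0,\eta)^D$ yields

$$\int_\Omega\mathbb P_x(\hat x-x\in K)\,dx\le Na^D\,p_N(\lambda)\,\mathbb P(W^\eta\in K).$$

As $m\to\infty$, we have $W^\eta\to W$. Since $K$ is closed, $\limsup\mathbb P(W^\eta\in K)\le\mathbb P(W\in K)$. Dividing by $|\Omega|$ proves (6). □

## C. Proof of Theorem 4.2

By (5), the pair (8) satisfies Assumption 4.1, so $P^{\rm ML}\le P^\star$. It suffices to prove the other two inequalities, with errors $o(1)$, along an arbitrary sequence of parameters with $n\to\infty$. Put $\tau_n=\sqrt{2D\ln n}$.

### C.1. The upper bound

Apply Theorem 4.1 with $K=\mathcal B_r$ and $a=r\ln n>2r$, using the cells that meet $\mathcal B_R$. Then

$$1\le\frac{Na^D}{|\Omega|}\le\Big(1+\frac{\sqrt D\ln n}n\Big)^D=1+o(1).$$

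In particular $\ln N=D\ln n+O(\ln\ln n)$, so $\sqrt{2\ln N}=\tau_n+o(1)$. The maximum of $N-1$ independent standard Gaussians is $\sqrt{2\ln N}+o_P(1)$. Since $\Phi$ is bounded and Lipschitz,

$$p_N(\lambda)=\mathbb E\,\Phi\Big(\lambda-\max_{2\le j\le N}\xi_j\Big)=\Phi(\lambda-\tau_n)+o(1).$$

Together with (7), this gives $P^\star\le\Pi+o(1)$.

### C.2. The lower bound

This part follows the classical separation of local and distant errors. Where $\lambda\le\tau_n/2$ we have $\Pi=o(1)$, so we may assume that $\lambda\to\infty$.

Set $\Sigma=\operatorname{diag}(\max(s_d,r/\ln n))$, so that $B=\lambda\Sigma$. The norm of $h(Z-x)$ is constant. In the variable $u=B^{-1}(x-\bar x)$, the MLE therefore maximizes

$$Y(u)=\lambda C(u)+X(u)$$

over $B^{-1}(\Omega-\bar x)$. This domain is contained in $\mathcal B_{2n\ln n}$ once $\lambda\ge1$.

Given $\bar x$, the field $X$ is centered, Gaussian and stationary with covariance $C$, and we take its smooth version. Its law depends on none of the parameters. Since $C(0)=1$, $C'(0)=0$ and $C''(0)=-\mathrm{Id}$, the variables $X(0)$ and $\zeta=X'(0)$ are independent standard Gaussians.

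**The supremum of the noise** We first show that

$$\sup_{\mathcal B_\rho}X\le\sqrt{2D\ln\rho}+o_P(1)\qquad(\rho\to\infty). \tag{C.1}$$

Let $m_\delta=\mathbb E\sup_{\mathcal B_\delta}X$, which tends to $0$ with $\delta$. Gaussian concentration [4, Theorem 5.8] gives $\mathbb P(\sup_{\mathcal B_\delta}X>m_\delta+t)\le e^{-t^2/2}$. Cover $\mathcal B_\rho$ by at most $(3\rho/\delta)^D$ balls of radius $\delta$. By stationarity,

$$\mathbb P\Big(\sup_{\mathcal B_\rho}X>\sqrt{2D\ln\rho}+m_\delta+\delta\Big)\le(3/\delta)^De^{-\delta\sqrt{2D\ln\rho}}.$$

This tends to $0$ for each $\delta>0$, which proves (C.1). The same holds for $-X$. From now on, let $\rho=\exp(\lambda^{3/2})$.

**The inner region** Any maximizer $\tilde u$ of $Y$ on $\mathcal B_\rho$ satisfies $Y(\tilde u)\ge Y(0)$. By (C.1),

$$1-C(\tilde u)\le\frac2\lambda\sup_{\mathcal B_\rho}|X|=o_P(1).$$

The function $C$ tends to $0$ at infinity. It is smaller than $1$ away from the origin, since otherwise it would be periodic. Hence $\tilde u=o_P(1)$.

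With probability tending to $1$, the maximizer is then interior, and $\lambda C'(\tilde u)+X'(\tilde u)=0$. We have $C'(u)=-u+O(\|u\|^2)$ and $X'(\tilde u)=\zeta+o_P(1)$. It follows that

$$\lambda\tilde u=\zeta+o_P(1),$$

uniformly over the maximizers.

**The outer region** For $\rho<\|u\|\le2n\ln n$, the decay of $C$ gives $\lambda C(u)=O(\lambda^{-1/2})$. By (C.1), on this possibly empty region,

$$\sup Y\le\sqrt{2D\ln(2n\ln n)}+o_P(1)=\tau_n+o_P(1).$$

**Conclusion** There is a deterministic sequence $\delta_n\to0$ such that, with probability $1-o(1)$, the following three statements hold:

- every inner maximizer satisfies $\|\lambda\tilde u-\zeta\|\le\delta_n$;
- $Y\le\tau_n+\delta_n$ on the outer region;
- $\bar x+\mathcal B_r\subset\Omega$.

Let $\mathcal E=\{v:\|\Sigma v\|\le r\}$. Suppose in addition that $\zeta+\mathcal B_{\delta_n}\subset\mathcal E$ and that $Y(0)=\lambda+X(0)>\tau_n+\delta_n$. Every inner maximizer then has $\|B\tilde u\|\le r$, so it corresponds to a point of $\Omega$. Its value also exceeds all values on the outer region. Hence the MLE succeeds. By the independence of $X(0)$ and $\zeta$,

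$$P^{\rm ML}\ge\Phi(\lambda-\tau_n-\delta_n)\,\mathbb P(\zeta+\mathcal B_{\delta_n}\subset\mathcal E)-o(1). \tag{C.2}$$

It remains to estimate the second factor. For every Borel set $A$ and $0<c\le1$, a change of variables gives

$$\mathbb P(\zeta\in cA)\ge c^D\,\mathbb P(\zeta\in A). \tag{C.3}$$

If some semi-axis of $\mathcal E$ is shorter than $\sqrt{\delta_n}$, then $\mathbb P(\zeta\in\mathcal E)\le\sqrt{\delta_n}$. Otherwise $(1-\sqrt{\delta_n})\mathcal E+\mathcal B_{\delta_n}\subset\mathcal E$, and (C.3) applies. In both cases,

$$\mathbb P(\zeta+\mathcal B_{\delta_n}\subset\mathcal E)\ge\mathbb P(\zeta\in\mathcal E)-o(1).$$

Finally, $\|\Sigma\zeta\|\le(\sum_ds_d^2\zeta_d^2)^{1/2}+r\|\zeta\|/\ln n$, and $\|\zeta\|\le\sqrt{\ln n}$ with probability $1-o(1)$. Applying (C.3) with $c=1-1/\sqrt{\ln n}$ gives

$$\mathbb P(\zeta\in\mathcal E)\ge\mathbb P\Big(\sum_ds_d^2\zeta_d^2\le r^2\Big)-o(1).$$

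Inserting these bounds in (C.2) yields $P^{\rm ML}\ge\Pi-o(1)$. □
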